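# The Optimal Tail of the Tracking Error in Online Stochastic Optimization with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the best high-probability error with which an online algorithm can track the performatively stable points of a time-varying stochastic program. For sub-Weibull gradient errors with tail parameter $\theta$, existing bounds grow as $\log^{\theta}(1/\delta)$ in the failure probability $\delta$. We show that the optimal exponent is $\theta/(1+\theta)$, so the tracking error can always be given a lighter-than-exponential tail. One algorithm, using one sample per step, attains the optimal error at all confidence levels simultaneously. Our lower bound also matches its dependence on drift, noise and conditioning, and the dependence on conditioning changes form at $\theta=1$. We further obtain the optimal almost-sure growth rate of the error, and the exact trade-off between the tail exponent and robustness to unknown drift.

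**Index Terms.** Optimization, optimization algorithms, stochastic systems.

## I. Introduction

This paper asks how accurately, and with what confidence, one can follow the solutions of a time-varying stochastic program whose data react to the decision. As in Wood, Bianchin and Dall'Anese [1], the targets are the performatively stable points

$$
\bar x_t=\arg\min_{x\in C_t}\ \mathbb E_{z\sim D_t(\bar x_t)}[\ell_t(x,z)],\qquad t\in\mathbb N_0, \tag{1}
$$

where $\ell_t$ is a loss, $C_t\subseteq\mathbb R^d$ is a constraint set, and $D_t$ is an unknown distributional map. At time $t$ the algorithm deploys $x_t$, and one sample $z_t\sim D_t(x_t)$ is drawn. The tracking error is $e_t:=\|x_t-\bar x_t\|$.

Let $\varphi$ bound the drift of $\bar x_t$, let $\sigma$ be the noise level divided by the stability margin, and let $\kappa$ be the condition number (all defined in Section II). We prove that the optimal error at confidence $1-\delta$ is of order

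$$
r_\delta:=\kappa\varphi+\Big(\sigma^2\varphi\log\tfrac1\delta\Big)^{\frac13}+\kappa^{\chi}\sigma^{\frac1{1+\theta}}\Big(\varphi\log\tfrac1\delta\Big)^{\frac{\theta}{1+\theta}},\qquad \chi:=\frac{(\theta-1)_+}{2(\theta+1)}. \tag{2}
$$

The exponent has a simple explanation. The target needs $r/\varphi$ steps to travel a distance $r$. To hide this motion the noise must be large repeatedly, which is much less likely than being large once.

*Prior Work:* Stable points were introduced in [2] and studied further in [3]. For online stochastic projected gradient descent (OSPGD), [1] proves a bound of order $(\kappa\varphi+\sigma)\log^\theta(1/\delta)$. The tail of the noise is inherited in the same way in [4], [5]. For sub-Gaussian noise and possibly random drift, [6] obtains $(\kappa\varphi+(\sigma^2\varphi)^{1/3})\log^{1/2}(1/\delta)$; see also [7]. Cumulative errors are studied under heavy tails in [8], [9], under performativity in [10], and with matching mean-square lower bounds in [11]. Noise-free lower bounds appear in [12]. The middle term of (2) corresponds to the classical sup-norm rate for Lipschitz regression [13].

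Our algorithm borrows clipping and restarts from robust stochastic optimization [14], [15]. It also borrows the idea of enlarging or shrinking a search region after a test, as in noisy search [16], quantized control [17], and stochastic trust-region methods [18]. Our noise-free lower bound is a resisting-oracle argument in the spirit of [19].

*Contributions:*

- **C1)** We give one algorithm with error $O(r_\delta)$ for every $\delta$ at once. Running a separate tracker for each $\delta$ is not an option here, because samples come only from the one decision that is deployed.
- **C2)** We prove a matching lower bound. We also show that the optimal almost-sure growth of $e_t$ is $(\log t)^{\theta/(1+\theta)}$.
- **C3)** We show that the exponent $\theta$ of [1] is unavoidable for every algorithm whose noise-free error is linear in an unknown drift. We determine the whole trade-off between this exponent and $\theta/(1+\theta)$.

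Unlike [1], which permits biased errors, we use that each sample is freshly drawn from $D_t(x_t)$ and that the tail bound holds at every decision.

Section II sets up the problem. Sections III and IV contain the upper and lower bounds, Section V gives an application, and Section VI concludes.

## II. Preliminaries

Samples take values in a Polish space, and $W_1$ is the Wasserstein-1 distance. We write $a_+=\max\{a,0\}$ and $f_t(y,D)=\mathbb E_{z\sim D}[\ell_t(y,z)]$. Following [1], $X\sim\mathrm{subW}(\theta,\nu)$ means $(\mathbb E|X|^k)^{1/k}\le\nu k^\theta$ for all $k\ge1$. An *instance* is a deterministic sequence $(\ell_t,C_t,D_t)$ satisfying the following assumptions.

**Assumption 1 (Regularity).** The loss $\ell_t(\cdot,z)$ is $\alpha$-strongly convex, and $\nabla\ell_t(x,z):=\nabla_x\ell_t(x,z)$ is $\beta$-Lipschitz in $x$ and in $z$. The set $C_t$ is nonempty, closed and convex.

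**Assumption 2 (Sensitivity).** $W_1(D_t(x),D_t(x'))\le\varepsilon\|x-x'\|$, and the margin $\mu:=\alpha-\varepsilon\beta$ is positive.

Under these assumptions $\bar x_t$ exists and is unique [2], [3], and Kantorovich–Rubinstein duality gives

$$
\|\nabla f_t(y,D_t(x))-\nabla f_t(y,D_t(x'))\|\le\varepsilon\beta\|x-x'\|. \tag{3}
$$

**Assumption 3 (Drift).** $\|\bar x_{t+1}-\bar x_t\|\le\varphi$, where $\varphi>0$.

**Assumption 4 (Sub-Weibull Error).** There are $\theta\ge1/2$ and $\nu>0$ such that, for all $t,x,y$ and $z\sim D_t(x)$,
$$\|\nabla\ell_t(y,z)-\nabla f_t(y,D_t(x))\|\sim\mathrm{subW}(\theta,\nu).$$

We treat two kinds of feedback together.

- With *gradient feedback*, the algorithm observes $C_t$ and $\nabla\ell_t(x_t,z_t)$, and $\kappa:=\beta/\mu$. Assumption 4 is then needed only for $y=x$.
- With *full feedback*, it observes $C_t$, $\ell_t$ and $z_t$, and $\kappa:=\alpha/\mu$.

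Unless stated otherwise, an algorithm is a deterministic function of its past observations. We write $\mathbb E_t$ for expectation given $z_0,\dots,z_{t-1}$, and call functions of these samples predictable. Set $\sigma:=2\cdot11^\theta\nu/\mu$ and

$$
I(r):=\min\Big\{(r/\sigma)^2,\ \kappa^{-\frac{(\theta-1)_+}{2\theta}}(r/\sigma)^{1/\theta}\Big\}.
$$

Then

$$
a^{1/\theta}I(r)\le I(ar)\le a^2I(r)\qquad\text{for }a\ge1. \tag{4}
$$

The solution $r'_\delta$ of $rI(r)=\varphi\log(1/\delta)$ is the larger of the last two terms in (2).

For $h\in(0,1/\kappa]$, define the *basic step* $P_t(h)$. With gradient feedback it is the OSPGD step $\mathrm{proj}_{C_t}(x_t-\frac h\mu\nabla\ell_t(x_t,z_t))$. With full feedback it is the minimizer over $C_t$ of

$$
\Psi(y)=\tfrac h\mu\ell_t(y,z_t)+\tfrac{1-\kappa h}{2}\|y-x_t\|^2 .
$$

**Lemma 2.1 (Basic Step).** *For predictable $h$, there are predictable vectors $m_t,\bar P_t$, a random vector $\xi_t$ with $\mathbb E_t\xi_t=0$, and a variable $\zeta_t\ge\|\xi_t\|$, such that*

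$$
\|P_t(h)-\bar x_t\|\le\|m_t+h\xi_t\|,\qquad \|m_t\|\le(1-h)e_t,\qquad \|P_t(h)-\bar P_t\|\le h\zeta_t, \tag{5}
$$

$$
\mathbb E_t\zeta_t^4\le\sigma^4,\qquad \mathbb E_t\exp\big((\zeta_t/\sigma)^{1/\theta}\big)\le2. \tag{6}
$$

*Proof.* Put $F(x)=\nabla f_t(x,D_t(x))$. By (1), $-F(\bar x_t)$ is normal to $C_t$ at $\bar x_t$.

With gradient feedback, take
$$m_t=x_t-\bar x_t-\tfrac h\mu(F(x_t)-F(\bar x_t)),\qquad \xi_t=\tfrac1\mu(F(x_t)-\nabla\ell_t(x_t,z_t)),$$
with $\zeta_t=\|\xi_t\|$ and $\bar P_t=\mathrm{proj}_{C_t}(x_t-\frac h\mu F(x_t))$. Since $h/\mu\le1/\beta$, a gradient step on $f_t(\cdot,D_t(\bar x_t))$ contracts by $1-h\alpha/\mu$. Together with (3) and nonexpansiveness of the projection, this gives (5).

With full feedback, $\Psi$ is 1-strongly convex. Hence $\|P_t(h)-y\|\le\|\nabla\Psi(y)+v\|$ whenever $y\in C_t$ and $v$ is normal to $C_t$ at $y$. For $y=\bar x_t$ and $v=-\frac h\mu F(\bar x_t)$, we have $\nabla\Psi(y)+v=m_t+h\xi_t$, where $\mu\xi_t$ is the gradient error at $\bar x_t$ and
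$$m_t=(1-\kappa h)(\bar x_t-x_t)+\tfrac h\mu\big(\nabla f_t(\bar x_t,D_t(x_t))-F(\bar x_t)\big).$$
The bound on $m_t$ follows from (3) and $\varepsilon\beta/\mu=\kappa-1$. Next let $\bar P_t$ minimize $\mathbb E_t\Psi$ over $C_t$. Taking $y=\bar P_t$ and $v=-\nabla\mathbb E_t\Psi(y)$ gives $\|P_t(h)-\bar P_t\|\le h\|\xi'_t\|$, where $\mu\xi'_t$ is the gradient error at $\bar P_t$. Set $\zeta_t=\|\xi_t\|+\|\xi'_t\|$.

In both cases $\zeta_t$ is conditionally $\mathrm{subW}(\theta,2\nu/\mu)$. This gives the fourth-moment bound. It also gives $\mathbb E_t(\zeta_t/\sigma)^{j/\theta}\le(2j/11)^j\le2^{-j}j!$ for integers $j\ge1$, and summing the exponential series proves (6). ∎

We will use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever reaches $a$ with probability at most $M_0/a$.

## III. Online Stochastic Gradient Descent with a Trust Region

### A. The algorithm

The method runs in epochs. Each epoch tests whether the target lies within a radius $\rho$ of the current point. The radius is halved if the test succeeds and doubled if it fails.

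Fix $K=10^5$; we make no attempt to optimize constants. The parameters are $p\in(0,1]$, $\rho_0>0$ and $n_0\in\mathbb N$. Define

$$
N(r):=n_0(r/\rho_0)^p,\qquad \rho_k:=2^k\rho_0,\qquad n_k:=\lceil N(\rho_k)\rceil .
$$

**Algorithm 1.** Start at time $0$ and level $0$. An epoch that starts at time $\tau$ and level $k$ lasts $n=n_k$ steps. It uses $\rho=\rho_k$ and

$$
h=\min\Big\{\frac1\kappa,\frac{\rho^2}{K\sigma^2}\Big\},\qquad B=K\big(\rho h^{-1/2}+\sigma h^{-1/4}\big),\qquad \eta=\frac{K}{10n}.
$$

For $t=\tau,\dots,\tau+n-1$, compute

$$
g_t=\frac{P_t(h)-x_t}{h},\qquad w_t=\Big(1+\frac{\|g_t\|^2}{B^2}\Big)^{-1/2},\qquad x_t^+=\mathrm{proj}_{C_t}(x_t+\eta w_tg_t).
$$

With $G_t:=w_t\|g_t\|\le B$, test whether

$$
\|x_t^+-x_\tau\|\le3\rho\qquad\text{and}\qquad\sum_{i=\tau}^tG_i^2\le\frac{n\rho^2}{h}. \tag{7}
$$

1. If (7) fails, *reject* the epoch. Stop testing, set $x_{i+1}=\mathrm{proj}_{C_i}(x_\tau)$ for $t\le i<\tau+n$, and use level $k+1$ next.
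2. If (7) holds and $t<\tau+n-1$, set $x_{t+1}=x_t^+$.
3. If (7) holds and $t=\tau+n-1$, *accept* the epoch. Set $x_{t+1}=\mathrm{proj}_{C_t}(\hat x)$, where $\hat x=\sum_i w_ix_i/\sum_i w_i$ with sums over the epoch. Use level $(k-1)_+$ next.

As with OSPGD, $x_{t+1}\in C_t$ for all $t$, and the memory is $O(d)$.

### B. Bounds in high probability

**Theorem 3.1 (Tracking Error of Algorithm 1).** *Let Assumptions 1–4 hold. There are $c,A,A_0>0$, depending only on $\theta$, such that the following hold whenever*

$$
n_0\ge K\kappa\qquad\text{and}\qquad n_0I(\rho_0)\ge A_0. \tag{8}
$$

*1) If $r\ge\rho_0$ and $4K\varphi N(r)\le pr$, then for all $t\ge An_0e_0/\rho_0$,*

$$
\mathbb P(e_t>Ar)\le2\exp\big(-cN(r)I(r)\big)<1. \tag{9}
$$

*2) Take $p=1$ and $\rho_0=4K\varphi n_0$, with $n_0$ the least integer for which (8) holds. Then for all $\delta\in(0,1/16]$ and $t\ge Ae_0/\varphi$,*

$$
\mathbb P(e_t>Ar_\delta)\le\delta. \tag{10}
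$$

*Moreover, almost surely,*

$$
\limsup_{t\to\infty}\frac{e_t}{(\log t)^{\theta/(1+\theta)}}\le A\kappa^\chi\sigma^{\frac1{1+\theta}}\varphi^{\frac\theta{1+\theta}}. \tag{11}
$$

**Remark 1.** The algorithm does not depend on $\delta$. Compared with [1], the exponent falls from $1/2$ to $1/3$ for sub-Gaussian errors and from $1$ to $1/2$ for sub-exponential errors. It stays below $1$ for every $\theta$.

The proof uses two lemmas. The first identifies a level at which the noise can be truncated without losing the rate $I$.

**Lemma 3.2 (Truncated Exponential Moment).** *Let $\zeta\ge0$ satisfy (6), let $R>0$, and put $L=\sigma^2/R+\sqrt\kappa R$ and $\lambda=K^{-18}I(R)/R$. If $|Z|\le K^5\zeta$ and $\mathbb EZ\le2R/K$, then*
$$\mathbb E\exp(\lambda\min\{Z,K^5L\})\le\exp(4\lambda R/K).$$

*Proof.* Rescale so that $\sigma=1$. Write $Y=\min\{Z,K^5L\}$ and $\psi=\zeta^{1/\theta}$, and note that $\lambda\le K^{-18}R$. Suppose first that

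$$
\lambda Y_+\le1+\psi/2. \tag{12}
$$

By Cauchy–Schwarz and (6), $\mathbb E[\zeta^2\exp(\psi/2)]\le\sqrt2$. The inequality $\exp(y)\le1+y+\frac12y^2\exp(y_+)$ then gives
$$\mathbb E\exp(\lambda Y)\le1+2\lambda R/K+2K^{10}\lambda^2\le1+4\lambda R/K .$$

If $\theta>1$, then (12) holds because $\lambda\le K^{-18}(\sqrt\kappa R)^{1/\theta-1}$ and
$$K^{-5}Y_+\le R^{-1}+\min\{\zeta,\sqrt\kappa R\}\le R^{-1}+\psi\,(\sqrt\kappa R)^{1-1/\theta}.$$
If $\theta\le1$ and $R\le K^{12}$, it holds because $\lambda\le K^{-6}$ and $\zeta\le1+\psi$.

In the remaining case, $\theta\le1$ and $I(R)=R^{1/\theta}\ge K^{12}$. Distinguishing whether $\zeta\le R/K^6$, we get $Z\le R/K+K^{11}R^{1-1/\theta}\psi$. Thus $\lambda Z\le\lambda R/K+K^{-7}\psi$. By Jensen's inequality and (6), $\mathbb E\exp(K^{-7}\psi)\le\exp(K^{-7})\le\exp(\lambda R/K)$. ∎

The second lemma shows that an epoch fails with a probability governed by the true distance to the target, even when that distance is far larger than $\rho$.

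**Lemma 3.3 (One Epoch).** *Assume (8) with $A_0\ge K^2$. Consider an epoch with start $\tau$, radius $\rho$ and length $n$. Then $e_t\le e_\tau+3\rho+\varphi n$ for $\tau\le t\le\tau+n$. If the epoch is rejected, then $e_{\tau+n}\le e_\tau+\varphi n$.*

*Let $R=\max\{e_\tau,\rho\}$ and $c_1=K^{-19}$, and suppose that $K\varphi n\le R$. Given the past, with probability at least $1-\exp(-c_1nI(R))$ both of the following hold:*

*(a) if $e_\tau\le\rho$, the epoch is accepted;*

*(b) if the epoch is accepted, then $e_{\tau+n}\le\rho/4$.*

*Proof.* The first two claims follow from (7) and Assumption 3, since projecting onto $C_t$ does not increase the distance to $\bar x_t$. Call a time $t$ in the epoch *active* if no test has failed before $t$. At active times $e_t\le5R$. By (8), $nh\ge K$, so $a:=\eta/h\le1/10$. Also $h\sigma^2\le\rho^2/K$, and hence $hB\le2K\rho$.

*Step 1: one update.* Fix an active time and drop its index. Let $v=x-\bar x$ and $e=\|v\|$, and define $\Delta$ by

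$$
\|v+\eta wg\|^2=e^2-\eta\big(we^2+\tfrac h4G^2\big)+\eta\Delta. \tag{13}
$$

The left side equals $(1-aw)e^2+aw\|P(h)-\bar x\|^2-aw(1-aw)h^2\|g\|^2$. By (5) and $w\|g\|^2\ge G^2$,

$$
\Delta\le2w\langle m,\xi\rangle+h\zeta^2-\tfrac h4G^2. \tag{14}
$$

Expanding the left side of (13) directly gives

$$
\Delta\le2eG+hG^2+e^2\le R(3KG+25R). \tag{15}
$$

*Step 2: the bias of clipping.* Let $\bar w$ be the predictable weight obtained by using $\bar P$ in place of $P(h)$. The function $\phi(y)=(1+y^2)^{-1/2}$ satisfies $|\phi'(y)|\le y\phi(y)$ and $|\phi''(y)|\le1$ for $y\ge0$. Taylor expansion at $y=\|g\|/B$ and (5) give $|w-\bar w|\le(G\zeta+\zeta^2/2)/B^2$. Young's inequality gives
$$2eG\zeta^2/B^2\le\tfrac h4G^2+4e^2\zeta^4/(hB^4).$$
Therefore (14) yields

$$
\Delta\le2\bar w\langle m,\xi\rangle+\Gamma,\qquad \Gamma:=h\zeta^2+\frac{4e^2\zeta^4}{hB^4}+\frac{e\zeta^3}{B^2}.
$$

Since $B\ge K\sigma h^{-1/4}$, we have $\mathbb E_t\Gamma\le R^2(K^{-1}+100K^{-4}+5K^{-2})\le2R^2/K$. Hence
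$$Z:=\max\{\Delta,\,2\bar w\langle m,\xi\rangle\}/R$$
satisfies $\mathbb E_tZ\le2R/K$.

We also have $|Z|\le K^5\zeta$. Indeed, $|2\bar w\langle m,\xi\rangle|\le10R\zeta$. If $h\zeta\le R$, then (14) gives $\Delta\le11R\zeta$. Otherwise $R\le\zeta$ and $G\le2KR/h\le2K\zeta$, so (15) gives $\Delta\le7K^2R\zeta$.

*Step 3: summation.* Take $L$ and $\lambda$ from Lemma 3.2 and put $Y_t=\min\{Z_t,K^5L\}$. Since $3K^4L+25R\le K^5L$, inequality (15) gives
$$\Delta_t/R\le Y_t+3K(G_t-K^3L)_+ .$$
By Lemma 3.2, $\exp(\lambda\sum_i(Y_i-4R/K))$, with the sum over active times, is a supermartingale. By Ville's inequality, with probability at least $1-\exp(-c_1nI(R))$ all partial sums of the $Y_i$ are at most $9nR/K$. We work on this event.

If $i+1$ is active, then $e_{i+1}\le\|x_i^+-\bar x_i\|+\varphi$, so $e_{i+1}^2\le\|x_i^+-\bar x_i\|^2+10R\varphi$. We sum (13) and use $e_\tau^2+10R\varphi n+9\eta nR^2/K\le2R^2$. For every active $t$, this gives

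$$
\|x_t^+-\bar x_t\|^2+\eta\sum_{i=\tau}^t\big(w_ie_i^2+\tfrac h4G_i^2\big)\le2R^2+3K\eta R\sum_{i=\tau}^t(G_i-K^3L)_+ . \tag{16}
$$

The last sum vanishes in two cases:

- If $h=1/\kappa$, then $B\le2KL$, because $\sigma\kappa^{1/4}$ is the geometric mean of the two terms of $L$.
- If $h=\rho^2/(K\sigma^2)$ and $R=\rho$, then $B\le K(\rho/h+\sigma h^{-1/2})\le2K^2\sigma^2/\rho\le2K^2L$.

*Step 4: proof of (a).* Here $R=\rho$, so the right side of (16) is $2\rho^2$. At every active time, therefore, $\|x_t^+-x_\tau\|\le\sqrt2\rho+\varphi n+\rho\le3\rho$ and $\sum_iG_i^2\le8\rho^2/(\eta h)\le n\rho^2/h$. No test fails.

*Step 5: proof of (b).* Suppose that the epoch is accepted. If $h\ne1/\kappa$, the second test in (7) reads $\sum_i G_i^2\le nK\sigma^2$, so
$$\sum_i(G_i-K^3L)_+\le\sum_i\frac{G_i^2}{4K^3L}\le\frac{nR}{4K^2}.$$
In all cases the right side of (16) is thus at most $3R^2$. The same test gives
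$$\sum_i(1-w_i)\le\sum_i(1-w_i^2)=\sum_iG_i^2/B^2\le n/2,$$
so $\eta\sum_iw_i\ge K/20$. The $w$-weighted mean of the $e_i^2$ is therefore at most $60R^2/K\le(R/40)^2$.

By convexity and $\varphi n\le R/K$, the point $\hat x$ lies within $R/30$ of every $\bar x_i$ in the epoch. As $\|\hat x-x_\tau\|\le3\rho$, we get $e_\tau\le3\rho+R/30$, and hence $R\le4\rho$. Finally, $e_{\tau+n}\le R/30+\varphi\le\rho/4$. ∎

*Proof of Theorem 3.1.* We construct a potential that decreases whenever (a) and (b) hold, and then bound its excursions.

*Step 1: the potential.* Since $N(y)/y$ is nonincreasing, $4K\varphi N(y)\le py$ for all $y\ge r$. Also $\sum_{i\le k}n_i\le2N(\rho_k)/(1-2^{-p})\le4N(\rho_k)/p$. Thus

$$
K\varphi\sum_{i\le k}n_i\le\max\{\rho_k,r\}\qquad\text{for all }k. \tag{17}
$$

For an epoch with start $\tau$, level $k$, radius $\rho$ and length $n$, define

$$
V:=\max\Big\{\rho,\ 4e_\tau-\rho-4\varphi\sum_{i<k}n_i\Big\},
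$$

and let $V'$ be the value for the next epoch. By Lemma 3.3 and (17), we always have

$$
V'\le V+13\rho+8\varphi n,\qquad e_t\le4\max\{V,r\}\ \text{ throughout the epoch}. \tag{18}
$$

Suppose that $V>4r$. Then $R\ge V/4>r$, so $K\varphi n\le R$ by (17). We claim that (a) and (b) imply $V'\le V-\rho/2$.

- After acceptance, (b) gives $V'=\rho/2$ if $k\ge1$, and $V'=\rho_0<V/4$ if $k=0$.
- After rejection, (a) gives $e_\tau>\rho$. By (17), the second entry of $V$ is at least $4e_\tau-\rho-4e_\tau/K\ge5\rho/2$. Hence $V'\le\max\{2\rho,V-\rho\}\le V-\rho/2$.

*Step 2: a supermartingale.* Let $b=\rho_0/(8n_0)$, so that $bn\le\rho/4$ at every level. Still assuming $V>4r$, put $J=V'-V+bn$ and $X=nI(R)$. Then $J\le14(\rho+\varphi n)$ always, and $J\le-\rho/4$ except with conditional probability at most $\exp(-c_1X)$.

By (4) and (8), $X\ge A_0(R/\rho_0)^{1/\theta}$. Hence $\rho/(\rho+\varphi n)\ge\rho_0/(2R)\ge X^{-\theta}/2$. For $\lambda_*:=c_1X/(28(\rho+\varphi n))$, this gives

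$$
\mathbb E_\tau\exp(\lambda_*J)\le\exp(-c_1X^{1-\theta}/224)+\exp(-c_1X/2)\le1,
$$

provided $A_0$ is large enough in terms of $\theta$. By Jensen's inequality, $\mathbb E_\tau\exp(\lambda J)\le1$ for all $\lambda\in[0,\lambda_*]$.

Set $c=c_1/900$, $q=\min\{1,1/\theta\}$, $E=cN(r)I(r)$ and $H(u)=E(u/r)^q$. Taking $A_0\ge1/c$ ensures $E\ge(r/\rho_0)^{1/\theta}\ge1$. We have $V/N(V)\ge\max\{\rho/n,\varphi\}$ and $I(V)\le16I(R)$. By (4), for $u\ge V$,

$$
H'(u)\le\frac{cN(V)I(V)}{V}\le\frac{32cX}{\rho+\varphi n}\le\lambda_* .
$$

Call a maximal run of epochs with $V>4r$ an *excursion*. For an excursion that starts at time $\tau_0$, let $U=V+b(\tau-\tau_0)$ at each epoch start $\tau$. The increments of $U$ are the variables $J$, and concavity gives $H(U+J)\le H(U)+H'(U)J$. Thus $\exp H(U)$, stopped when the excursion ends, is a supermartingale.

*Step 3: a fixed time.* Let $M\ge57$ and suppose that $e_t>8Mr$. By (18), the epoch containing $t$ has $V>2Mr$. It therefore belongs to an excursion, and $U\ge Mr+b(t-\tau_0)$ there, because $bn\le V/4$. For an excursion with initial potential $V_0$, Ville's inequality bounds the conditional probability of this event by

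$$
\exp\big(H(V_0)-H(Mr+b(t-\tau_0))\big). \tag{19}
$$

If $\tau_0>0$, then $V_0\le57r$ by (17) and (18). Epoch starts are at least $n_0$ apart. So for each $l\in\mathbb N_0$, at most $9r/\rho_0\le9E^\theta$ of them satisfy $b(t-\tau_0)/r\in[l,l+1)$. On every sample path, the bounds (19) for these excursions therefore sum to at most

$$
9E^\theta\sum_{l\ge0}\exp\big(-E[(M+l)^q-57^q]\big)\le\exp(-E).
$$

The last inequality holds for all $E\ge1$ once $M$ is large in terms of $\theta$.

If $\tau_0=0$, then $V_0\le4e_0$. For $t\ge32Mn_0e_0/\rho_0$ we have $bt\ge MV_0$, so (19) is at most $\exp(-E)$ once $M^q\ge2$. A union bound over the excursions proves (9).

*Step 4: known drift.* With the parameters of part 2, $N(r)=r/(4K\varphi)$, so (9) applies to every $r\ge\rho_0$. The integer $\lceil\max\{K\kappa,A_0r'_\delta/\varphi\}\rceil$ satisfies (8), and hence $\rho_0=O(r_\delta)$. Taking $r$ to be a large enough multiple of $r_\delta$ gives $cN(r)I(r)\ge2\log(1/\delta)$. This proves (10), after enlarging $A$. Finally, (11) follows from (10) with $\delta=t^{-2}$ and the Borel–Cantelli lemma. ∎

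## IV. Lower Bounds

### A. Optimality of the tracking error

Throughout this section, $x_0=0$ and $s:=\nu/\mu$. Thus $s$ and $\sigma$ differ by a factor that depends only on $\theta$.

**Theorem 4.1 (Limits of Online Algorithms).** *Fix $0<\alpha\le\beta$, $0\le\varepsilon<\alpha/\beta$, $\varphi,\nu>0$, $\theta\ge1/2$, and either kind of feedback. There is $c>0$, depending only on $\theta$, such that:*

*1) If $d\ge2\kappa$ and $\delta\le1/16$, then for every algorithm and all sufficiently large $T$ there is an instance with $e_0=0$ and $\mathbb P(e_T\ge cr_\delta)\ge\delta$.*

*2) For every $d\ge1$ and every algorithm, possibly randomized, there is an instance on which, almost surely,*

$$
\limsup_{t\to\infty}\frac{e_t}{(\log t)^{\theta/(1+\theta)}}\ge c\,\sigma^{\frac1{1+\theta}}\varphi^{\frac\theta{1+\theta}}.
$$

**Remark 2.** With full feedback, $\kappa=(1-\varepsilon\beta/\alpha)^{-1}$. The factor $\kappa^\chi$ is then caused by decision dependence alone. It is present exactly when $\theta>1$.

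**Remark 3.** By part 2, no algorithm keeps the error almost surely bounded on all instances. In particular, the almost-sure bound stated without proof in [1, Remark 4] does not hold for general sub-Weibull errors.

All our hard instances come from one family. Let $\bar\kappa=\kappa$ with full feedback and $\bar\kappa=(\kappa+1)/2$ with gradient feedback. Put $\gamma=1-1/\bar\kappa$ and $\omega=1-\gamma^2\in[1/\bar\kappa,2/\bar\kappa]$.

**Lemma 4.2 (Quadratic Instances).** *Let $u_t\in\mathbb R^d$, let $S_t$ be symmetric matrices with $\|S_t\|\le\gamma$, and let $\xi_t$ be independent centered vectors with $\|\xi_t\|\sim\mathrm{subW}(\theta,s)$. There are data satisfying Assumptions 1, 2 and 4, with $\bar x_t=u_t$, for which the feedback is a fixed function of $x_t$ and*

$$
y_t=u_t+S_t(x_t-u_t)+\xi_t/\bar\kappa .
$$

*Proof.* Let $Q_t=\mu\bar\kappa(\mathrm{Id}-S_t)$. With full feedback, set $\tilde Q_t=\alpha\,\mathrm{Id}$. With gradient feedback, the spectrum of $Q_t$ lies in $[\mu,\beta]$, and we obtain $\tilde Q_t$ by raising all eigenvalues below $\alpha$ to $\alpha$. In both cases $\|\tilde Q_t-Q_t\|\le\varepsilon\beta$.

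Take $C_t=\mathbb R^d$ and $\ell_t(x,z)=\frac12x^\top\tilde Q_tx-\beta x^\top z$. Let $D_t(x)$ be the law of $\beta^{-1}((\tilde Q_t-Q_t)x+Q_tu_t+\mu\xi_t)$. The assumptions hold, and
$$\nabla\ell_t(x_t,z_t)=Q_t(x_t-u_t)-\mu\xi_t=\mu\bar\kappa(x_t-y_t).$$
In particular, $\bar x_t=u_t$. With full feedback, the loss is fixed and $z_t=\alpha y_t/\beta$. ∎

We use three facts about this family.

- **(F1)** If $S_t=\gamma\,\mathrm{Id}$, observing $y_t$ is equivalent to observing $u_t+\xi_t$. Taking $u_t$ and $\xi_t$ along one axis gives the *scalar model*.
- **(F2)** Let $\|v\|\le w$ and $\pi(w):=\frac12\exp(-\theta(w/s)^{1/\theta})$. Noise that equals $\pm v$ with probability $\pi(w)$ each, and is zero otherwise, is admissible. Indeed, with $y=(w/s)^{1/\theta}$, its $L^k$ norm is at most $s(y\exp(-y/k))^\theta\le sk^\theta$.
- **(F3)** If $\|y-u\|\le\gamma\|x-u\|$, then $y=u+S(x-u)$ for a symmetric $S$ with $\|S\|\le\gamma$, namely a scaled reflection. Moreover, by convexity,

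$$
\|\gamma^2x-u\|^2\le\gamma^2\|x-u\|^2+\omega\|u\|^2. \tag{20}
$$

*Proof of Theorem 4.1.* For part 1, the target follows a ramp $u_t=a_tu$. Here $a_t=(1-(T-t)/n)_+$ for $t\le T$ and $a_t=1$ afterwards, with $n\le T$ and $\|u\|\le n\varphi$. The algorithm is deterministic, so we may prescribe $y_0,\dots,y_{T-1}$ first and then choose an instance that can produce them.

*Step 1: no noise.* Let $n=\max\{1,\lfloor1/(2\omega)\rfloor\}$, so that $\kappa/16\le n\le d/2$. The first $2n$ coordinates of $u$ will be $\pm\varphi\sqrt{n/2}$, and the others zero.

When $a_t=0$, answer $y_t=\gamma^2x_t$. At the $i$th time $t<T$ with $a_t>0$, choose the sign of the $i$th coordinate of $u$ opposite to that of $x_t$, breaking ties arbitrarily. Answer $y_t=\gamma^2x_t+a_tu^{(i)}$, where $u^{(i)}$ is the component of $u$ along the $i$th axis. Such times exist only if $n\ge2$, in which case $2n\omega\le1$. By (20), whatever signs are chosen later,
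$$\|y_t-u_t\|^2\le\|\gamma^2x_t-u_t\|^2-\frac{\|u_t\|^2}{2n}\le\gamma^2\|x_t-u_t\|^2 .$$
By (F3), a noise-free instance produces these answers. Choosing the remaining $n+1$ signs opposite to those of $x_T$ gives $e_T\ge n\varphi/\sqrt2\ge\kappa\varphi/23$.

In Steps 2–4, let $r\ge\varphi$ and $n=\lceil r/\varphi\rceil\le2r/\varphi$.

*Step 2: moderate deviations.* Suppose that $r\le s/4$. In the scalar model, compare $u=0$ with $u=r$, and let $u_t+\xi_t$ take the values $\pm s/2$ with mean $u_t$. Then $|\xi_t|\le s$. Bounding the Kullback–Leibler divergence of each step by its $\chi^2$-divergence gives $\mathrm{KL}(\mathbb P_r\|\mathbb P_0)\le4nr^2/s^2$.

The Bretagnolle–Huber inequality [20] states that $\mathbb P_0(\mathcal A)+\mathbb P_r(\mathcal A^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $\mathcal A$. Hence one of the two instances satisfies

$$
\mathbb P(e_T\ge r/2)\ge\tfrac14\exp(-4nr^2/s^2). \tag{21}
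$$

*Step 3: large deviations.* We keep $k+1$ candidate targets and arrange that each answer requires noise under at most one of them. Let $k=1$ if $\theta\le1$. Otherwise let $k=\lfloor\omega^{-1/2}\rfloor\in[\sqrt\kappa/4,\sqrt\kappa]$. Let $v_0,\dots,v_k$ be the vertices of a regular simplex, with $\|v_i\|=1$, $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/k$ for $i\ne j$. Candidate $j$ is $u^j_t=a_trv_j$.

Given $x_t$, pick $i$ with $\langle x_t,v_i\rangle\ge0$ and answer
$$y_t=\gamma^2x_t-\omega k\,u_t^i .$$
If $a_t>0$, we say that $i$ is *charged*. For $j\ne i$, inequality (20) and $\omega k^2\le1$ give

$$
\|y_t-u^j_t\|^2\le\gamma^2\|x_t-u_t^j\|^2+(\omega-2\omega+\omega^2k^2)a_t^2r^2\le\gamma^2\|x_t-u^j_t\|^2 .
$$

By (F3), candidate $j$ produces $y_t$ without noise. Candidate $i$ produces it with $S_t=\gamma^2\mathrm{Id}$ and noise value $-\bar\kappa\omega(k+1)u^i_t$, whose norm is at most $4kr$. By (F2), we may give this value probability $\pi(4kr)$.

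The resulting point $x_T$ is within $r/2$ of at most one candidate. Among the other $k$ or more candidates, one is charged at most $n/k$ times. On its instance,

$$
\mathbb P(e_T\ge r/2)\ge\pi(4kr)^{n/k}=\exp\Big(-\frac nk\big[\log2+\theta(4kr/s)^{1/\theta}\big]\Big). \tag{22}
$$

*Step 4: combining the bounds.* Up to factors depending on $\theta$, $I(r)$ is the minimum of $(r/s)^2$ and $k^{-1}(kr/s)^{1/\theta}$.

- If $4kr<s$, the first entry is the smaller one, and (21) applies.
- If $r>s/4$, the second entry is at most 16 times the first, and we use (22).
- In between, both bounds apply, and we use the stronger one.

Whenever we use (22), we have $4kr\ge s$, so the term $\log2$ is absorbed. Thus there is $A_1\ge1$, depending only on $\theta$, such that some instance satisfies
$$\mathbb P(e_T\ge r/2)\ge\tfrac14\exp(-A_1rI(r)/\varphi).$$

Take $r=r'_\delta/(2A_1)$. If $r\ge\kappa\varphi$, then $r_\delta=O(r)$, and the probability above is at least $\frac14\sqrt\delta\ge\delta$. Otherwise $r_\delta=O(\kappa\varphi)$, and Step 1 applies. This proves part 1.

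*Step 5: almost-sure growth.* Use the scalar model, and divide time into blocks of lengths $2l_i$, where
$$l_i=\Big\lceil c'(s/\varphi)^{\frac1{1+\theta}}(\log(i+1))^{\frac\theta{1+\theta}}\Big\rceil,\qquad \theta(c')^{1+1/\theta}=\tfrac12 .$$
In block $i$, the target moves at speed $\varphi$ from $0$ to $\pm\varphi l_i$ and back, with an independent fair sign. Let $\xi_t=\varsigma_tu_t$, where the $\varsigma_t$ are independent, equal $\pm1$ with probability $\pi(\varphi l_i)$ each, and are zero otherwise. This noise is admissible by (F2).

With probability $\pi(\varphi l_i)^{l_i}=i^{-1/2+o(1)}$, we have $\varsigma_t=-1$ throughout the outward half of the block. All observations in that half are then zero, so the decision at the peak time $t_i$ is independent of the sign. Given the earlier blocks, the event $e_{t_i}\ge\varphi l_i$ therefore has probability at least $\frac12i^{-1/2+o(1)}$.

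These bounds are not summable. By the conditional Borel–Cantelli lemma, the event occurs infinitely often almost surely. By Fubini's theorem, the same holds for some fixed sequence of signs. Since $\log t_i\sim\log i$, part 2 follows. ∎

### B. The price of an unknown drift

The tuning behind (10) uses $\varphi$, whereas OSPGD does not. The next result quantifies what this knowledge is worth.

For $p\in[0,1)$, say that an algorithm has *gain of order $1/(1-p)$* if there is $A$ such that $e_t\le A(1+\varphi)^{1/(1-p)}$ for all $t$, all $\varphi$, and all noise-free instances with drift at most $\varphi$ and $e_0=0$. The case $p=0$ covers the linear input-to-state gain established in [1]. In the next theorem, constants may depend on the algorithm and the problem parameters, but not on $\delta$.

**Theorem 4.3 (Gain Versus Tail).** *Let $p\in[0,1)$.*

*1) Suppose an algorithm has gain of order $1/(1-p)$. For all small $\delta$ and all sufficiently large $T$, there is an instance with $\bar x_t\equiv0$ on which*
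$$\mathbb P\big(e_T\ge c\log^{\theta/(1+p\theta)}(1/\delta)\big)\ge\delta.$$

*2) Some algorithm that does not use $\varphi$ has gain of order $1/(1-p)$ and satisfies, on every instance and for all $\delta\le1/16$,*
$$\limsup_{t\to\infty}\mathbb P\big(e_t>A'\log^{\theta/(1+p\theta)}(1/\delta)\big)\le\delta.$$

*Proof.* 1) For large $r$, define $\varphi'$ by $A(1+\varphi')^{1/(1-p)}=r/2$, and let $n=\lceil r/\varphi'\rceil=O(r^p)$. In the scalar model, the noise-free observations $a_tr$ force $x_T$ to lie within $r/2$ of $r$.

Now let $u_t\equiv0$, with noise equal to $\pm a_tr$ with probability $\pi(r)$ each. The same observations occur with probability at least $\pi(r)^n\ge\exp(-O(r^{p+1/\theta}))$, and then $e_T\ge r/2$. Solving for $r$ in terms of $\delta$ gives the claim.

2) For $p>0$, run Algorithm 1 with any $\rho_0,n_0$ satisfying (8). Then (9) applies to all $r$ above a constant multiple of $(1+\varphi)^{1/(1-p)}$. A noise-free run is deterministic, so the strict inequality in (9) forces $e_t\le Ar$. This is the required gain. For large $r$, $N(r)I(r)$ is a constant multiple of $r^{p+1/\theta}$, which gives the tail bound.

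For $p=0$, take $x_{t+1}=P_t(h)$ with $h=1/\kappa$, as in [1]. By (5), $e_{t+1}\le(1-h)e_t+h\zeta_t+\varphi$. This gives a linear gain. By Minkowski's inequality it also gives $e_t\sim\mathrm{subW}(\theta,e_0+\kappa\varphi+2s)$, and hence the tail bound. ∎

## V. Application to Electric Vehicle Charging

Consider the charging model of [1] with $d$ identical stations. The cost has the form
$$\ell_t(x,z)=z^\top x-b_t^\top x+\tfrac\alpha2\|x\|^2,$$
and $C_t$ is a capacity constraint. Prices are $z=\epsilon_tx+\xi_t$, where $0\le\epsilon_t\le\bar\epsilon<\alpha$ and $\xi_t$ is a centered price shock. With the metric $\|z-z'\|/\alpha$, Assumptions 1 and 2 hold with $\beta=\alpha$ and $\mu=\alpha-\bar\epsilon$. Both kinds of feedback then have $\kappa=\alpha/(\alpha-\bar\epsilon)$.

Suppose the operator starts at $\bar x_0$ and cares about the largest error over $T$ periods. Apply (10) with $\delta=T^{-2}$ and a union bound. For Gaussian shocks, with probability at least $1-1/T$,
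$$\max_{t\le T}e_t=O\big(\kappa\varphi+(\sigma^2\varphi\log T)^{1/3}\big).$$
For price spikes with $\theta=2$, the leading term for large $T$ is $\kappa^{1/6}\sigma^{1/3}(\varphi\log T)^{2/3}$. The corresponding guarantee from [1] grows as $\log^2T$.

## VI. Conclusions

The minimax high-probability error for tracking performatively stable points under sub-Weibull noise is (2), up to constants that depend only on $\theta$. One algorithm attains it at every confidence level. The heavier tails in earlier bounds are the price of a linear gain with respect to an unknown drift.

The dependence on $\kappa$ is proved optimal for deterministic algorithms in dimension $d\ge2\kappa$. We do not determine it in small dimension or for randomized algorithms. The constants in our analysis are also far too large to guide a practical implementation.

## References

[1] K. Wood, G. Bianchin, and E. Dall'Anese, "Online projected gradient descent for stochastic optimization with decision-dependent distributions," *IEEE Control Systems Letters*, 2022.

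[2] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," *ICML*, 2020.

[3] D. Drusvyatskiy and L. Xiao, "Stochastic optimization with decision-dependent distributions," *Mathematics of Operations Research*, 2023.

[4] N. Bastianello, L. Madden, R. Carli, and E. Dall'Anese, "A stochastic operator framework for static and online optimization with sub-Weibull errors," arXiv:2105.09884.

[5] S. Kim, L. Madden, and E. Dall'Anese, "Online stochastic gradient methods under sub-Weibull noise and the Polyak-Łojasiewicz condition," arXiv:2108.03285.

[6] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *JMLR*, 2023.

[7] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238.

[8] A. Sankararaman and B. Narayanaswamy, "Online robust non-stationary estimation," *NeurIPS*, 2023.

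[9] V. Aggarwal, "Parameter-free dynamic regret under heavy-tailed noise," arXiv:2607.27073.

[10] J. Lee and T. Zrnic, "Partially performative prediction," arXiv:2606.07890.

[11] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699.

[12] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *Journal of Optimization Theory and Applications*, 2021.

[13] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics*, 1982.

[14] A. Nazin, A. Nemirovsky, A. Tsybakov, and A. Juditsky, "Algorithms of robust stochastic optimization based on mirror descent method," *Automation and Remote Control*, 2019.

[15] E. Gorbunov, M. Danilova, and A. Gasnikov, "Stochastic optimization with heavy-tailed noise via accelerated gradient clipping," *NeurIPS*, 2020.

[16] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, 1994.

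[17] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, 2000.

[18] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg, "Convergence rate analysis of a stochastic trust-region method via supermartingales," *INFORMS Journal on Optimization*, 2019.

[19] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," *NeurIPS*, 2022.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
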